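# Error Propagation without the Union Bound: Upper and Lower Bounds on Block Sampling Rates

Claude

*Autonomous unpublished manuscript*

| Symbol | Meaning |
|---|---|
| $N$ | number of pages in the sampled table |
| $d$ | number of aggregates combined into one answer |
| $S_{i,j}\in[0,1]$ | scaled contribution of page $i$ to aggregate $j$ |
| $x_j=\sum_i S_{i,j}$ | exact value of aggregate $j$ |
| $k$ | promised lower bound on every $x_j$ |
| $f$ | function that combines the aggregates |
| $L,\ D,\ \kappa$ | bounds on the propagation factor, degree, and condition number of $f$ |
| $e,\ p$ | relative error and failure probability ($e$ is never Euler's number) |
| $\theta,\ n=\theta k$ | sample rate and cost |
| $c,\ C$ | positive absolute constants that may change between lines |

Table 1. Notation

## 1 SUPPORTED EXPRESSIONS AND MAIN RESULTS

The technical report [2] approximates an arithmetic combination of aggregates by making every aggregate accurate and then propagating the errors. We ask how far the resulting sample rate can be reduced. In this section, we fix the queries and the guarantee, review earlier bounds, and state the results.

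**Query Scope.** One table is sampled by pages. Each aggregate is a sum of nonnegative page statistics with a known cap, which we scale to 1. A table is *admissible* if $x_j\ge k$ for every $j$. This is the analogue of the group-size condition of [2]: for a `COUNT` of at least $g$ rows stored $m$ to a page, $k=g/m$. Selections and joins with unsampled tables are covered whenever the caps hold.

The answer is a positive number $f(x)$, where $f$ is defined on $(0,\infty)^d$. We consider two classes.

1. A *subtraction-free expression* combines aggregates and positive constants with $+$, $\times$, and $\div$, the operations supported in [2]. Its *propagation factor* is 0 for a constant and 1 for an aggregate, and
$$L(f_1+f_2)=\max\{L(f_1),L(f_2)\},\qquad L(f_1f_2)=L(f_1/f_2)=L(f_1)+L(f_2).$$
To first order, Lemmas 4.1–4.3 of [2] multiply the error by this factor.

2. A *degree-$D$ statistic* is a function $f=\varphi(A/B)$. Here $A$ and $B$ are real polynomials of degree at most $D$, $B>0$ on $(0,\infty)^d$, and $\varphi$ is a monotone scalar function, such as a square root. Subtraction is allowed.

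Operations on vectors are coordinatewise. We say that $f$ has *condition number* at most $\kappa$ if
$$|\ln f(x)-\ln f(y)|\le\kappa\,\|\ln x-\ln y\|_\infty\qquad\text{for all }x,y\in(0,\infty)^d. \tag{1}$$
For a subtraction-free expression, induction shows that $\kappa=L(f)$ is valid. The best $\kappa$ can be much smaller.

**Error Semantics.** An algorithm knows $f$, $N$, and $k$, and reads pages in any adaptive order. It may therefore use any number of pilot samples. It is *correct* if, on every admissible table, its output lies in $(1\pm e)f(x)$ with probability at least $1-p$. It has *cost* $n$ if it reads at most $nN/k$ pages in expectation on every admissible table. Block sampling at rate $\theta$ has cost $\theta k$.

The *optimal cost* $n^*$ of a class is the supremum, over $f$ in the class, of the infimum of the costs of correct algorithms. Throughout, $0<e\le1/2$, $0<p\le1/10$, $\kappa\ge1$, and $L,D$ are positive integers. We write
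$$\Phi(H)=\frac{\kappa^2}{e^2}\Big(\ln\frac1p+H\Big).$$

**Earlier Bounds.** The approach of [2], retained in PilotDB [11], needs all $d$ aggregates to be accurate at once. Its worst-case cost is of order $L^2e^{-2}\ln(d/p)$. Replacing its propagation rules by (1) gives $O(\Phi(\ln d))$.

Instance-optimal algorithms are known for a single mean [3], including under block access [7]. For functions of many means, the general bounds of [5, 6] involve the norm of the whole noise vector. In the norm of (1), this again introduces $\ln d$. We know of no earlier bound that removes the dependence on $d$ for either class above.

**Results.** For the expressions of [2], the quantity $eL/\kappa$ can replace $\ln d$, and this is best possible.

**Theorem 1.1.** *Let $L\ge\kappa$ and $H=\min\{\ln d,\ eL/\kappa\}$. Suppose $p\le\max\{e,\kappa/L\}$ and $k\ge16\,\Phi(H)$. For subtraction-free expressions in $d$ aggregates with propagation factor at most $L$ and condition number at most $\kappa$,*
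$$n^*=\Theta(\Phi(H))=\Theta\left(\frac{\kappa^2}{e^2}\ln\frac1p+\min\Big\{\frac{\kappa^2\ln d}{e^2},\ \frac{\kappa L}{e}\Big\}\right).$$
*Only the upper bound uses the condition on $p$, and only the lower bound uses the condition on $k$.*

Taking $\kappa=L$ gives cost $O(L^2e^{-2}\ln(1/p))$ from the syntax alone, whatever the size of the expression. For example, the mean of the per-group averages has $L=2$, so its sample rate need not grow with the number of groups.

When subtraction is allowed, the degree plays the same role. No smoothness bound beyond (1) is needed.

**Theorem 1.2.** *Let $H=\min\{\ln d,D\}$ and $k\ge16\,\Phi(H)$. For degree-$D$ statistics of $d$ aggregates with condition number at most $\kappa$,*
$$c\,\Phi(H)\ \le\ n^*\ \le\ C\,\frac{\kappa^2}{e^2}\min\Big\{\ln\frac dp,\ D\ln\frac1p\Big\}.$$
*The bounds match up to constants when $p$ is fixed or when $D$ is fixed. The upper bound holds for every $k$.*

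Both theorems concern the worst case over a class. The upper bounds need a known value of $\kappa$ but no pilot sample. The lower bounds hold already for `COUNT` aggregates. The constants in Sections 4 and 5 are far from practical, and we do not optimize them.

## 2 PRELIMINARIES OF BERNOULLI SAMPLES AND POLYNOMIALS

This section gives a tail bound for one aggregate and two classical facts about polynomials. Let $\epsilon_1,\dots,\epsilon_N$ be independent Bernoulli($\theta$) indicators, and let $\hat x_j=\theta^{-1}\sum_i\epsilon_iS_{i,j}$. If a prescribed rate exceeds 1, we scan the table instead.

**Lemma 2.1.** *Let the table be admissible, $0<t\le1/2$, $q=nt/4$, and $u_j=\ln(\max\{\hat x_j,k\}/x_j)$. Then*
$$\mathbb E\big[\exp(q(|u_j|-t))\,\mathbf 1\{|u_j|>t\}\big]\le2\exp(-nt^2/8).$$

*Proof.* Put $R=\hat x_j/x_j$ and $n_j=\theta x_j\ge n$. For $|\lambda|\le1$, independence and $S_{i,j}\in[0,1]$ give
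$$\mathbb E\exp(\lambda n_j(R-1))\le\exp\Big(\theta\sum_i\big(\exp(\lambda S_{i,j})-1-\lambda S_{i,j}\big)\Big)\le\exp(\lambda^2n_j). \tag{2}$$

If $u_j>t$, then $u_j=\ln R\le R-1$, so $q(u_j-t)\le(n_jt/4)(R-1-t)$. By (2) with $\lambda=t/4$, this event contributes at most $\exp(-3n_jt^2/16)$.

If $u_j<-t$, put $r=\exp(u_j)\ge\max\{R,k/x_j\}$. Since $\exp(-t)\le1-3t/4$,
$$q(-u_j-t)\le q\,\frac{\exp(-t)-r}{r}\le\frac{n_jt}{4}\Big(1-R-\frac{3t}4\Big).$$
By (2) with $\lambda=-t/4$, this event contributes at most $\exp(-n_jt^2/8)$. □

Markov's polynomial inequality [9] states that a real polynomial $F$ of degree at most $\ell$ satisfies $|F'(0)|\le2\ell^2\max_{[0,1]}|F|$. We also use the Bernstein–Walsh–Siciak inequality [10] in the following form.

**Lemma 2.2.** *Let $P$ be a polynomial of degree at most $D$ with $|P|\le1$ on $[-1,1]^d$. If every coordinate of $\zeta\in\mathbb C^d$ is within $\eta>0$ of $[-1,1]$, then*
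$$\ln|P(\zeta)|\le D\operatorname{arccosh}(1+\eta)\le D\min\{\sqrt{2\eta},\ \ln(2+2\eta)\}.$$

*Proof.* Let $R>1$ satisfy $R+1/R=2+2\eta$. Each $\zeta_j$ lies in the filled ellipse with foci $\pm1$ and semi-axes $(R\pm1/R)/2$. Hence $\zeta=\alpha R+\bar\alpha/R$ for some $\alpha$ with $\|\alpha\|_\infty\le1/2$. The function $\lambda^{-D}P(\alpha\lambda+\bar\alpha/\lambda)$ is a polynomial in $1/\lambda$ and is bounded by 1 on $|\lambda|=1$. The maximum principle at $\lambda=R$ gives $|P(\zeta)|\le R^D$. □

## 3 PROPAGATING MOMENTS THROUGH SUMS, PRODUCTS, AND RATIOS

In this section, we derive a propagation rule for moments and then use it to choose a sample rate.

**Intuition.** With many aggregates, a few estimates will be poor. We split each logarithmic error into a bounded part and an excess that is usually zero. The bounded parts are amplified by at most $\kappa$. The excesses are amplified by $L$, but the next lemma shows that only their weighted average matters.

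**Lemma 3.1.** *(Moment Propagation) Let $f$ be subtraction-free with $L(f)\le L$. Fix $x$ and put $\Delta(u)=\ln f(x\exp u)-\ln f(x)$. There is a probability vector $w$, depending only on $f$ and $x$, such that*
$$\cosh(\lambda\Delta(u))\le\sum_{j=1}^dw_j\cosh(\lambda Lu_j)\qquad\text{for all }u\in\mathbb R^d,\ \lambda\ge1.$$

*Proof.* The right side is nondecreasing in $L$, so we take $L=L(f)$ and use induction on the expression. Constants and aggregates are immediate. Let subexpression $f_i$ have factor $L_i$, increment $\Delta_i$, and weights $w^{(i)}$.

For $f=f_1+f_2$, put $\alpha_i=f_i(x)/f(x)$. Then $\exp\Delta=\alpha_1\exp\Delta_1+\alpha_2\exp\Delta_2$. The function $(z^\lambda+z^{-\lambda})/2$ is convex for $z>0$, so
$$\cosh(\lambda\Delta)\le\alpha_1\cosh(\lambda\Delta_1)+\alpha_2\cosh(\lambda\Delta_2).$$
Take $w=\alpha_1w^{(1)}+\alpha_2w^{(2)}$.

For a product or ratio, $\Delta=\Delta_1\pm\Delta_2$. If some $L_i=0$, then $f_i$ is constant and the claim follows at once. Otherwise, since $\cosh$ is even and convex,
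$$\cosh(\lambda\Delta)\le\sum_{i=1}^2\frac{L_i}L\cosh\Big(\frac{\lambda L}{L_i}\Delta_i\Big).$$
Apply the induction hypothesis with $\lambda L/L_i\ge1$, and take $w=\sum_i(L_i/L)w^{(i)}$. □

**Theorem 3.2.** *Let $f$ satisfy (1). The estimator $f(\max\{\hat x,k\})$ is correct in each of the following cases.*

(a) $n\ge72\,\kappa^2e^{-2}\ln(2d/p)$.

(b) *$f$ is subtraction-free, $L\ge\max\{L(f),\kappa\}$, and*
$$n\ge\max\Big\{\frac{144\,\kappa^2}{e^2}\ln\frac{L}{\kappa p},\ \frac{12\,\kappa L}{e}\Big\}.$$

*Proof.* Put $t=e/(3\kappa)$ and define $u$ and $q$ as in Lemma 2.1. Since $2e/3\le\ln(1+e)$, it suffices to have $|\Delta(u)|\le2\kappa t$.

In case (a), Lemma 2.1 and the union bound give $\|u\|_\infty\le t$ with probability at least $1-p$. Then (1) applies.

In case (b), define the excess $\bar u_j=\operatorname{sign}(u_j)\max\{|u_j|-t,0\}$. By (1), $|\Delta(u)-\Delta(\bar u)|\le\kappa t$. The condition $n\ge12\kappa L/e$ makes $\lambda=q/L$ at least 1. Since $\cosh z-1\le\frac12\exp|z|$, Lemmas 3.1 and 2.1 give
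$$\mathbb E[\cosh(\lambda\Delta(\bar u))-1]\le\sum_jw_j\,\mathbb E[\cosh(q\bar u_j)-1]\le\exp(-nt^2/8).$$
The weights are deterministic, so no independence between aggregates is used. Finally, $\cosh z-1\ge z^2/2$ and $nt^2\ge16\ln(L/(\kappa p))$ imply
$$\mathbb P[|\Delta(\bar u)|>\kappa t]\le\frac{2\exp(-nt^2/8)}{(\lambda\kappa t)^2}=\frac{32}{(nt^2)^2}\cdot\frac{L^2}{\kappa^2}\exp(-nt^2/8)\le p.\qquad\square$$

## 4 SUPPORTING SUBTRACTION WITH BOUNDED DEGREE

Subtraction destroys the convexity used above. In this section, we first bound multilinear forms summed over pages. Next, we bound entire functions of the sampling noise. Finally, we show that a polynomial inequality that holds near the exact aggregates is likely to hold somewhere near the estimates.

**Notation.** Let $v_1,\dots,v_N\in[0,1/k]^d$ satisfy $\sum_iv_{i,j}<1$ for all $j$. The *relative noise* is
$$\xi=\sum_i(\epsilon_i/\theta-1)\,v_i,$$
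so every $\xi_j>-1$. For a real multilinear form $T$, let $\|T\|$ be its maximum absolute value on arguments in $[-1,1]^d$.

### 4.1 Multilinear Forms Summed over Pages

The next proof adapts the Chebyshev composition argument that Anshu, Ben-David, and Kundu [1] used to bound fractional block sensitivity by approximate degree. For $s=2$, the statement also follows from Grothendieck's inequality.

**Lemma 4.1.** *Every $s$-linear form $T$ satisfies $\big|\sum_iT(v_i,\dots,v_i)\big|\le5s^2k^{1-s}\|T\|$.*

*Proof.* Put $a_i=kv_i$. By continuity, we may assume that all entries of the $a_i$ are multiples of $1/m$, for an arbitrarily large integer $m$. Write each $a_i$ as an average of $m$ vectors in $\{0,1\}^d$ and expand:
$$\sum_iT(a_i,\dots,a_i)=m^{-s}\sum_\omega T(z^1_\omega,\dots,z^s_\omega).$$
For each position $h$ and coordinate $j$, at most $K=km^s$ indices $\omega$ have $z^h_{\omega,j}=1$.

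Let $\ell=\lceil\pi\sqrt K/2\rceil$, let $\mathrm{Ch}_\ell$ be the Chebyshev polynomial of degree $\ell$, and put
$$U(y)=\tfrac12\Big(1-\mathrm{Ch}_\ell\big(1-2y\sin^2\tfrac{\pi}{2\ell}\big)\Big).$$
Then $U(0)=0$, $U(1)=1$, and $0\le U\le1$ on $[0,K]$. For independent Bernoulli($\tau$) variables $y_\omega$, define
$$F(\tau)=\mathbb E\,T\Big(U\big(\textstyle\sum_\omega y_\omega z^1_\omega\big),\dots,U\big(\sum_\omega y_\omega z^s_\omega\big)\Big).$$
This is a polynomial of degree at most $s\ell$, bounded by $\|T\|$ on $[0,1]$.

The form vanishes when all $y_\omega=0$. It equals $T(z^1_\omega,\dots,z^s_\omega)$ when only $y_\omega=1$. Hence $F'(0)=\sum_\omega T(z^1_\omega,\dots,z^s_\omega)$. Markov's polynomial inequality gives
$$\Big|\sum_iT(a_i,\dots,a_i)\Big|\le2s^2\ell^2m^{-s}\|T\|.$$
As $m\to\infty$, the right side tends to $(\pi^2/2)s^2k\|T\|$. Divide by $k^s$. □

### 4.2 Entire Functions of the Noise

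The typical size of $\|\xi\|_\infty$ can grow with $d$. The next lemma shows that entire functions of moderate growth behave as though it were $O(n^{-1/2})$.

**Lemma 4.2.** *Let $G$ be entire on $\mathbb C^d$ and real on $\mathbb R^d$, with $G(0)=1$ and*
$$\ln|G(\zeta)|\le a\min\{\|\zeta\|_\infty^2,\ \|\zeta\|_\infty\}.$$
*If $0<a\le cn$, then $|\mathbb E\,G(\xi)-1|\le Ca/n$.*

*Proof.* We first bound $\mu_r$, the supremum of $|\mathbb E\,T(\xi,\dots,\xi)|$ over $r$-linear forms with $\|T\|\le1$.

Let $\beta_s$ be the $s$-th cumulant of $\epsilon_i/\theta-1$, so $\beta_1=0$. On the disk $|z|\le1/2$, we have $|\ln(1+\theta(\exp z-1))|\le2\theta$. Cauchy's estimate therefore gives $|\beta_s|\le2^{s+1}s!\,\theta^{1-s}$.

The moment–cumulant formula expands $\mathbb E\,T(\xi,\dots,\xi)$ over set partitions of the $r$ positions. A part of size $s$ contributes a factor $\beta_s$ and its own unrestricted sum over a page $i$, with $v_i$ placed in all of its positions. By Lemma 4.1, performing that sum leaves a form in the remaining positions whose norm is multiplied by at most $5s^2k^{1-s}$. We perform the sums one at a time. The exponential formula for set partitions then gives, for $0<\lambda\le n/4$,
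$$\sum_{r\ge0}\frac{\mu_r\lambda^r}{r!}\le\exp\Big(10n\sum_{s\ge2}s^2(2\lambda/n)^s\Big)\le\exp(880\lambda^2/n).$$
Choose $\lambda=\sqrt{rn/880}$ if $r\le55n$, and $\lambda=n/4$ otherwise. This yields
$$\frac{\mu_r}{r!}\le\begin{cases}(C/\sqrt{rn})^r,&r\le55n,\\ (C/n)^r,&r>55n.\end{cases} \tag{3}$$

Next, let $T_r$ be the $r$-th derivative of $G$ at 0. The value $T_r(h_1,\dots,h_r)$ is the coefficient of $z_1\cdots z_r$ in $G(\sum_lz_lh_l)$. Cauchy's estimate on $|z_l|=\rho/r$ gives $\|T_r\|\le(r/\rho)^r\exp(a\min\{\rho^2,\rho\})$. The choices $\rho=\sqrt{r/a}$ and $\rho=r/a$ give
$$\|T_r\|\le\min\{(3\sqrt{ar})^r,\ (3a)^r\}. \tag{4}$$

Since $\xi$ takes finitely many values, we may take the expectation of the Taylor series term by term. The linear term vanishes. By (3) and (4), for small enough $a/n$,
$$|\mathbb E\,G(\xi)-1|\le\sum_{r\ge2}\big(C\sqrt{a/n}\big)^r=O(a/n).\qquad\square$$

### 4.3 Sample Rate for Degree-$D$ Statistics

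**Intuition.** Clipping the noise, as in Section 3, is not an analytic operation. We use a trigonometric correction instead. It changes every estimate by a small relative amount and cancels the noise through third order.

**Proposition 4.3.** *(Sign Stability) Let $0<t\le1/8$. Let $P$ be a real polynomial of degree at most $D$ with $P\le0$ on $[1-t,1+t]^d$. With probability at least $1-CD/(nt^2)$, some $z\in(0,\infty)^d$ satisfies*
$$P(z)\le0\qquad\text{and}\qquad\|\ln z-\ln(1+\xi)\|_\infty\le4t.$$

*Proof.* We may assume $P\not\equiv0$. Let $y$ maximize $|P|$ on the cube, so $P(y)<0$. Define the entire functions
$$\psi(u)=t\Big(\sin\frac ut+\frac16\sin^3\frac ut\Big),\qquad W=1-\psi+\psi^2-\psi^3,\qquad\chi(u)=(1+u)W(u)-1.$$
For real $u$, we have $|\psi|\le7t/6$. Hence $W=(1-\psi)(1+\psi^2)$ is positive and $|\ln W|\le2t$. Also $\|\ln y\|_\infty\le2t$. The point
$$z=y\,(1+\xi)\,W(\xi)=y\,(1+\chi(\xi))$$
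therefore always satisfies the distance condition. It remains to control the sign of $P(z)$.

We have $\chi=(u-\psi)W-\psi^4$ and $u-\psi(u)=O(u^5)$, so $\chi$ has a zero of order at least four at 0. For complex $u$, the bound $|\sin w|\le\exp|w|$ gives $|\chi(u)|\le Ct\exp(12|u|/t)$. The Schwarz lemma then gives $|\chi(u)|\le Ct(|u|/t)^4$ for $|u|\le t$.

Put $G(\zeta)=P\big(y(1+\chi(\zeta))\big)/P(y)$ and $\rho=\|\zeta\|_\infty$. Apply Lemma 2.2 to the rescaled cube, with $\eta=2\|\chi(\zeta)\|_\infty/t$. It gives
$$\ln|G(\zeta)|\le\begin{cases}CD\rho^2/t^2,&\rho\le t,\\ CD\rho/t,&\rho>t.\end{cases}$$
Thus $G$ and $G^2$ both satisfy the growth condition of Lemma 4.2 with $a=CD/t^2$. If $a>cn$, the proposition is trivial for a large enough constant. Otherwise,
$$\mathbb P[P(z)>0]\le\mathbb E(G(\xi)-1)^2=(\mathbb E\,G(\xi)^2-1)-2(\mathbb E\,G(\xi)-1)\le\frac{CD}{nt^2}.\qquad\square$$

**Theorem 4.4.** *Every degree-$D$ statistic satisfying (1) has a correct algorithm of cost $C\kappa^2De^{-2}\ln(1/p)$.*

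*Proof.* Changing the sign of $A$ if necessary, assume that $\varphi$ is nondecreasing. Put $t=e/(12\kappa)$, $x'_j=x_j+tk$, and $\tilde x_j=\hat x_j+tk$. With $v_{i,j}=S_{i,j}/x'_j$, we have $\tilde x=x'(1+\xi)$. Also $\|\ln x'-\ln x\|_\infty\le t$.

Let $y^*$ maximize $(A/B)(x'y)$ over $y\in[1-t,1+t]^d$, with maximum $M$. Apply Proposition 4.3 to $P(y)=A(x'y)-M\,B(x'y)$. The resulting point $z$ has $f(x'z)\le f(x'y^*)$. By (1),
$$\ln f(\tilde x)\le\ln f(x'z)+4\kappa t\le\ln f(x'y^*)+4\kappa t\le\ln f(x)+7\kappa t.$$
The same argument with the minimum gives $\ln f(\tilde x)\ge\ln f(x)-7\kappa t$.

For $n\ge CD/t^2$, both bounds hold with probability at least $3/4$, and then the relative error is at most $e$. Return the median of $O(\ln(1/p))$ independent repetitions. □

## 5 LOWER BOUNDS FOR ADAPTIVE PAGE READS

In this section, we first bound the cost of detecting one enlarged group. Then, we construct well-conditioned expressions whose values reveal whether such a group exists.

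### 5.1 Hiding One Enlarged Group

**Scenario.** Fix an integer $1\le b\le d$ and a number $\delta$ with $e/\kappa\le\delta\le7000\,e/\kappa$. Put $x_0=k\exp\delta$ and $y_j=x_j/x_0$ for $j\le b$. Call $y$ *low* if $\|\ln y\|_\infty\le\delta$, and *high* if some $\ln y_j\ge3\delta$. A function $f$ of $y$ *separates* if $\ln f(y')-\ln f(y)\ge3e$ for every low $y$ and high $y'$.

The next lemma uses the standard second-moment method for sparse alternatives [4].

**Lemma 5.1.** *If $f$ separates and $k\ge16\,\Phi(\ln b)$, then every correct algorithm for $f$ has cost at least $c\,\Phi(\ln b)$.*

*Proof.* Take $N\ge2bx_0\exp(4\delta)$ and put $\alpha=bx_0/N$. Under the law $\mathbb P_0$, each page independently draws a uniform label in $\{1,\dots,b\}$ and a Bernoulli($\alpha$) bit. Under $\mathbb P_j$, pages with label $j$ use Bernoulli($\alpha\exp(4\delta)$) instead. For $j\le b$, a page contributes its bit to aggregate $j$ if its label is $j$, and 0 otherwise. Every page contributes 1 to the unused aggregates.

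By Chernoff's bound, all $b$ totals are within a factor $\exp(e/\kappa)$ of their means, except with probability $2b\exp(-ke^2/(8\kappa^2))\le p$. On this event the table is admissible. It is low under $\mathbb P_0$ and high under each $\mathbb P_j$.

Consider a correct algorithm of cost $n$, and put $M=\lfloor4nN/k\rfloor$. Let $E$ be the event that it reads at most $M$ pages and outputs at most $(1+e)\sup_{y\text{ low}}f(y)$. Since $\exp(3e)>(1+e)/(1-e)$,
$$\mathbb P_0[E]\ge\tfrac34-2p\ge0.55,\qquad\mathbb P_j[E]\le2p\le0.2.$$

We may assume that no page is read twice. Whatever addresses are chosen, the pages read are then i.i.d. Hence $E$ is determined by the algorithm's coins and $M$ i.i.d. pages.

Put $\eta=\exp(4\delta)-1$. The one-page $\chi^2$-divergence between $\mathbb P_0$ and $\mathbb P_j$, in either direction, is at most $\nu=2\alpha\eta^2/b$. By Cauchy–Schwarz, $\mathbb P_0[E]^2\le\mathbb P_j[E]\exp(M\nu)$. Therefore
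$$M\nu\ge\ln(0.15/p)\ge\tfrac16\ln(1/p).$$

Different alternatives change different labels, so their likelihood ratios are uncorrelated under $\mathbb P_0$. The uniform mixture of the $\mathbb P_j$ thus has $\chi^2$-divergence at most $(\exp(M\nu)-1)/b$ from $\mathbb P_0$. The event $E$ shows that this divergence is at least $0.35^2>1/9$. Therefore
$$M\nu\ge\ln(1+b/9)\ge\tfrac19\ln b.$$

Finally, $\delta$ is bounded by an absolute constant, so $M\nu\le8n\eta^2\exp\delta\le Cn\,e^2/\kappa^2$. □

### 5.2 A Hard Subtraction-Free Expression

**Intuition.** The function $(\sum_jy_j^L)^{\kappa/L}$ has condition number $\kappa$ and responds to a single enlarged group. It uses a root, which is not an allowed operation. We imitate the root with geometrically spaced poles, a standard device in rational approximation (cf. [8]). Doing so does not increase the propagation factor.

**Lemma 5.2.** *For $0<\gamma\le1/2$ and an integer $J\ge1$, let*
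$$h(Y)=1+\gamma\sum_{i=0}^J\exp(\gamma i)\,\frac{Y}{Y+\exp i},\qquad\mathcal E(Y)=\frac{Yh'(Y)}{h(Y)}.$$
*Then $0\le\mathcal E(Y)\le30\gamma\min\{1,Y\}$ for $Y>0$, and $\mathcal E(Y)\ge\gamma/30$ for $0\le\ln Y\le J$.*

*Proof.* Put $w=\ln Y$ and $F(w)=h(\exp w)$. Let $\bar w$ be the point of $[0,J]$ nearest to $w$. With $\sigma$ the logistic function,
$$F'(w)=\gamma\sum_i\exp(\gamma i)\,\sigma'(w-i).$$
Since $\sigma'(z)\le\exp(-|z|)$ and $\sum_i\exp(-|\bar w-i|/2)\le5$, we get $F'(w)\le5\gamma\exp(\gamma\bar w)\min\{1,Y\}$.

On $[-1/2,1/2]$ we have $\sigma'\ge0.23$. For $w\in[0,J]$, the nearest $i$ therefore gives $F'(w)\ge\gamma\exp(\gamma w)/6$.

Integrating from $F(0)\in[1,5]$ gives $\exp(\gamma w)/6\le F(w)\le5\exp(\gamma w)$ on $[0,J]$. Since $F\ge1$ is increasing, $F(w)\ge\exp(\gamma\bar w)/6$ everywhere. The claims follow from $\mathcal E=F'/F$. □

**Proposition 5.3.** *Let $L\ge\kappa$, $\ln b\le eL/\kappa$, and $\delta=2700\,e/\kappa$. Some subtraction-free expression with propagation factor $L$ and condition number at most $\kappa$ separates.*

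*Proof.* Take $Y=\sum_{j\le b}y_j^L$, $\gamma=\kappa/(30L)$, $J=\lceil3L\delta\rceil$, and $f=h(Y)$. Writing each fraction in $h$ as $1/(1+\exp(i)/Y)$ shows that $L(f)=L$. The function $Y$ has condition number $L$, so $f$ has condition number at most $30\gamma L=\kappa$.

At a low point, $\ln Y\le L\delta+\ln b\le2L\delta$. At a high point, $\ln Y\ge3L\delta$. The gap in $\ln f$ is at least $(\gamma/30)L\delta=3e$. □

This example also explains why Section 4 measures degree. Suppose a difference were given the same propagation factor as a sum. Hua's identity
$$z^2=\Big(\frac1z-\frac1{z+1}\Big)^{-1}-z$$
would then rewrite the example with factor 1 whenever $L$ is a power of two. Yet for large $L$ and $k$, the example with $b=d$ needs cost $c\,\Phi(\ln d)$.

### 5.3 Hard Statistics of Bounded Degree

**Notation.** For an integer $r\ge1$, let $b=\min\{d,2^r\}$ and $\rho=\|y-\mathbf 1\|_{2r}$. Then $\rho^{2r}$ is a polynomial of degree $2r$.

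**Proposition 5.4.** *For $\delta=6e/\kappa$, the degree-$2r$ statistic $f=(1+\rho)^{\kappa/2}$ has condition number at most $\kappa$ and separates.*

*Proof.* Along a path $y(s)=y\exp(su)$, the function $\rho$ changes at speed at most
$$\|u\|_\infty\|y(s)\|_{2r}\le\|u\|_\infty(b^{1/(2r)}+\rho)\le2\|u\|_\infty(1+\rho).$$
Hence $1+\rho$ has condition number at most 2.

At a low point, $\rho\le2(\exp\delta-1)$, so $1+\rho\le\exp(2\delta)$. At a high point, $1+\rho\ge\exp(3\delta)$. The gap in $\ln f$ is at least $\kappa\delta/2=3e$. □

The outer function $\varphi$ can be removed at the price of squaring the degree.

**Proposition 5.5.** *For $r\ge113$ and $\delta=6750\,e/\kappa$, some rational function of degree at most $Cr^2$ has condition number at most $\kappa$ and separates.*

*Proof.* Put $\rho_0=2(\exp\delta-1)$ and $\tau=\rho_0/(1+\rho_0)$, so $2\delta/(1+2\delta)\le\tau\le2\delta$. Take
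$$Y=(\rho/\rho_0)^{2r},\qquad\gamma=\frac{\kappa\tau}{120r}\le\frac12,\qquad J=\lceil2r(\delta+1)\rceil,\qquad f=h(Y).$$
The degree is at most $2r(J+1)\le Cr^2$. By Lemma 5.2, the derivative of $\ln f$ with respect to $\ln(1+\rho)$ is
$$2r\,\mathcal E(Y)\,\frac{1+\rho}{\rho}\le\frac{60r\gamma}{\tau}=\frac\kappa2.$$
So $f$ has condition number at most $\kappa$.

At a low point, $Y\le1$. At a high point, $\rho/\rho_0\ge(1+\exp\delta+\exp(2\delta))/2\ge1.5\exp\delta$. The gap in $\ln f$ is therefore at least $(\gamma/30)\cdot2r(\delta+0.4)\ge\kappa\delta/2250=3e$. □

### 5.4 Combining the Bounds

*Proof of Theorem 1.1.* If $p\le e$, then $\ln(L/\kappa)=\ln(1/e)+\ln(eL/\kappa)\le\ln(1/p)+eL/\kappa$. The same bound on $\ln(L/\kappa)$ is immediate if $p\le\kappa/L$. The cheaper case of Theorem 3.2 thus has cost $O(\Phi(H))$.

For the lower bound, apply Proposition 5.3 and Lemma 5.1 with $b=\lfloor\exp H\rfloor$. Here $\Phi(H)/2\le\Phi(\ln b)\le\Phi(H)$. □

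*Proof of Theorem 1.2.* Theorems 3.2(a) and 4.4 give the upper bound. For $D\ge2$, apply Proposition 5.4 and Lemma 5.1 with $r=\lfloor D/2\rfloor$, for which $H/5\le\ln b\le H$. For $D=1$, use $b=1$, $f=y_1^\kappa$, and $\delta=6e/\kappa$, and note that $H\le\ln(1/p)$. □

Three gaps remain.

1. When $p>\max\{e,\kappa/L\}$, our upper bound for subtraction-free expressions can exceed the lower bound by an additive $O(\kappa^2e^{-2}\ln(L/\kappa))$.
2. We do not know whether $D\ln(1/p)$ in Theorem 1.2 can be replaced by $D+\ln(1/p)$.
3. For rational functions with no outer function, Proposition 5.5 and Lemma 5.1 give a lower bound with $\sqrt D$ in place of $D$, for $D$ above an absolute constant. The true dependence on the degree is open for this subclass.
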